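# Analysis of capture-recapture when the capture list is an epidemic on the recruitment network, and its correction without a transmission model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiplier estimates of population size in which the first list is a registry of an infection, the second is a respondent driven sample (RDS), and both spread over the same network. The degree-weighted estimator $\hat N_{adj}$ can then be wrong by an arbitrarily large factor, even if the two processes are independent given the network and each samples in proportion to degree on average. We show that on a configuration network the dependence between the lists reduces to one number, whatever the rules of transmission and recruitment. For a rare infection this gives
$$N\approx\frac{\sigma^2}{1/\hat N_{naive}-1/\hat N_{adj}},$$
where $\hat N_{naive}$ is the Lincoln-Petersen estimator and $\sigma$ is the coefficient of variation of the degrees. A second estimator covers common infections, and neither requires the reporting rate to be known. For lists of comparable size $n$ and an epidemic of $K$ generations, we prove that $n\gg\min(\sqrt{KN},N^{2/3})$ suffices for consistency and that no estimator based on the same data can improve on this order. Proofs are given in the appendix.

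## 1 Introduction

Two-list estimates of population size depend on the lists being independent, at least given some observed covariate. For hidden populations the second list is often obtained by RDS [10], and the covariate is the number of acquaintances, or degree.

Berchenko, White, Wejnert and Frost [4] analysed the estimator that weights respondents by their inverse degree. They proved that it is consistent, whatever the capture probabilities of the first stage, provided each individual is recaptured independently of that stage and with probability proportional to degree. One of their motivating examples of a first list is a record of people with a transmissible disease.

That example raises a difficulty. A disease and a coupon travel along the same ties, so a person with well-connected friends is more likely to receive both than another person of the same degree. Can $N$ still be estimated, if we know only the length of the registry and nothing about how either process spread?

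Earlier work does not seem to answer this. Gile [8] observed that recruitment on a configuration network is successive sampling by degree, and Kim and Handcock [14] use two such samples for capture-recapture. Aronow and Crawford [1] justify the Volz-Heckathorn estimator [18] by assuming that sampling is ignorable given degree, which is the condition that fails here. Other estimators of $N$ use different information: the order of recruitment [9], the recruitment graph [6], coded lists of contacts [13], or intersections of random walks run by the investigator [3]. Closest to our setting are the studies of two successive epidemics on one network by Newman and Ferrario [16] and by Ball, Lashari, Sirl and Trapman [2]. They describe the dependence for specified percolation models, and do not consider estimating $N$.

Here we leave both processes unspecified. Our main finding is that the shared network changes the respondents' chance of escaping infection by a factor that does not depend on their degree. Comparing degree classes removes this factor. The comparison is akin to the change-in-ratio method of wildlife biology [12], with the epidemic playing the part of a selective harvest.

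Section 2.1 describes the model. Section 2.2 gives the main result and the two estimators, and section 2.3 shows that their sample size requirement is sharp. In section 3 we compute the bias of $\hat N_{adj}$ in a branching model, and section 4 discusses limitations.

## 2 Theory

### 2.1 Setting and notations

**The network.** The population $V$ has $N$ members, with degrees $d_v$ in a fixed finite set $\mathcal D$ of at least two positive integers. Let $\Delta=\max\mathcal D$. Degree $d$ has frequency $p_d\ge\epsilon$, where $\epsilon>0$ is fixed. Put
$$z=\sum_d dp_d,\qquad q_d=\frac{dp_d}{z},\qquad \sigma^2=\frac{\sum_d d^2p_d}{z^2}-1 .$$
Individual $v$ has $d_v$ half-edges, and the half-edges are matched uniformly at random (the configuration model). To *follow* a half-edge is to reveal it together with its partner and the partner's owner.

**The contagion.** It runs for at most $K$ rounds. In round $j$ it chooses a set $Q_j$ of half-edges that belong to earlier cases and that it has not yet revealed. It follows them and infects the individuals reached. It may also import further cases. Let $A_j$ be the set of cases after round $j$, with $A_0=\emptyset$, and write $B_j=A_j\setminus A_{j-1}$ and $A=A_K$. Each case is *listed* in the registry independently with unknown probability $\rho$. The registry has length $S_1$.

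**The survey.** At each step it follows a half-edge of a participant that it has not yet revealed. The individual reached is recruited, unless already a participant. Seeds may be added at any time. Let $T$ be the set of participants, $R\subseteq T$ the set of recruits (seeds excluded), and $S_2=|R|$.

Each process makes its choices by an *arbitrary* rule, using its own history and private randomness that is independent of the matching. This allows coupon limits, superspreaders, preferred ties and interventions. A failed contact is a half-edge that is not followed. A round may be a generation, or a single contact if we wish to describe a process in continuous time.

**The data.** We observe $S_1$, and for each recruit the degree and whether he or she is listed. Let $n_d$ be the number of recruits of degree $d$, and $g_d$ the fraction of them that are listed. Put
$$\hat q_d=\frac{n_d}{S_2},\qquad \hat z=\Big(\sum_d\frac{\hat q_d}{d}\Big)^{-1},\qquad \hat p_d=\frac{\hat z\hat q_d}{d},\qquad \hat\sigma^2=\frac{\sum_d d\hat q_d}{\hat z}-1 .$$
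The two estimators of [4] are
$$\hat N_{naive}=\frac{S_1}{\sum_d\hat q_dg_d},\qquad \hat N_{adj}=\frac{S_1}{\sum_d\hat p_dg_d}.$$

**Asymptotics.** We let $N\to\infty$, allowing the rules, $K$ and $\rho$ to vary with $N$. We write $a\ll b$ for $a/b\to0$, and "w.h.p." for "with probability tending to one". For deterministic $m$ and $n$, with $\lambda=mn/N$, we assume:

* **(A1)** Always $|A|\le m\le(1-2\epsilon)N$ and $|T|\le n\ll N$. W.h.p., $|A|\ge\epsilon m$ and $|R\setminus A|\ge\epsilon n$.
* **(A2)** $|A\cap T|=O_P(\lambda)$.

Assumption (A2) lets the overlap exceed its value under independence by any bounded factor. It is automatic when $m$ is of order $N$. It excludes, for example, a survey that retraces a small epidemic from the same seeds.

The effective number of rounds is
$$K_*=\min\Big\{K,\ \frac Nm,\ \frac1\lambda\Big(\sum_j\sqrt{w_j}\Big)^2\Big\},\qquad w_j=\mathbb E\Big[|B_j\cap T|+\frac{n|B_j|}{N}\Big].$$
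Our errors are expressed through
$$\delta=\frac1{\sqrt{\rho\lambda}}+\sqrt{\frac{K_*}{\lambda}}+\frac nN ,$$
and we assume $\delta\to0$ in section 2.2.

### 2.2 Convergence and robustness of the corrected estimators

Let $f_d$ be the fraction infected among all individuals of degree $d$. If sampling were ignorable given degree, we would have $g_d\approx\rho f_d$. The following result says what holds in its place.

**Theorem 1.** *Under (A1) and (A2), for every $d\in\mathcal D$,*
$$g_d=\rho\,[\,1-c\,(1-f_d)\,]+O_P\Big(\delta\,\frac{\rho m}{N}\Big),\qquad\text{where } c=\frac{1-|A\cap R|/S_2}{1-\sum_{d'}q_{d'}f_{d'}} .$$

*Proof.* See appendix.

Thus the dependence enters only through $c$, which is the same for all degrees. The error is small relative to $\rho m/N$, the scale of $g_d$ itself, however rare the infection.

To estimate $N$ we also need most cases to arise through contacts.

* **(A3)** There are $s\ll m$ arbitrary index cases, placed first. Any other imported case is drawn, using fresh randomness, from the uninfected with probability proportional to degree.

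Under (A3), $f_d\approx1-x^d$ for some $x$ (lemma 3). For a rare infection, theorem 1 then reads $g_d\approx\rho(1-x)(d+\kappa)$, with $\kappa=(1-c)/(1-x)$. Respondents are listed as if each had $\kappa$ more acquaintances than they really have. Averaging with the weights $\hat q_d$ and $\hat p_d$ gives
$$\frac N{\hat N_{naive}}\approx1+\sigma^2+\frac\kappa z,\qquad \frac N{\hat N_{adj}}\approx1+\frac\kappa z .$$
The unknown $\kappa$ cancels in the difference, so we define
$$\hat N_{comb}=\frac{\hat\sigma^2}{1/\hat N_{naive}-1/\hat N_{adj}}. \tag{1}$$

**Theorem 2.** *Under (A1)–(A3), if $m\ll N$, then*
$$\frac{\hat N_{comb}}N=1+O_P\Big(\delta+\frac sm+\frac mN\Big).$$

*Proof.* See appendix.

For a common infection the curve is no longer a straight line. Put $\psi_x(d)=1+x+\dots+x^{d-1}$, and let $(\hat\alpha,\hat\beta,\hat x)\in\mathbb R^2\times[0,1]$ minimise $\sum_dn_d\,[g_d-\alpha-\beta\psi_x(d)]^2$. Define
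$$\hat N_{fit}=\frac{S_1}{[\hat\beta+\hat\alpha(1-\hat x)]\sum_d\hat p_d\,\psi_{\hat x}(d)}. \tag{2}$$
In words, we slide the fitted curve along the degree axis until it passes through the origin, and then average it.

**Theorem 3.** *Under (A1)–(A3), if $|\mathcal D|\ge3$, then w.h.p. the minimiser exists, and*
$$\frac{\hat N_{fit}}N=1+O_P\Big(\delta+\frac sm\Big).$$

*Proof.* See appendix.

*Remark 1.* $K_*$ is bounded if $K$ is bounded or if $m$ is of order $N$. It is also bounded under geometric growth, in the sense that $w_j=O(\lambda\theta^{K-j})$ for a fixed $\theta<1$. The first two terms of $\delta$ then have order $\sqrt{N/(S_1S_2)}$, as for the Lincoln-Petersen estimator with ideal independent lists.

*Remark 2.* Suppose there is no registry and respondents are simply tested, so that $\rho=1$. The denominator of $\hat N_{adj}$ is then the Volz-Heckathorn estimate of prevalence, and it inherits the bias computed in section 3. The denominator of (2) estimates the prevalence with the relative error given in theorem 3.

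### 2.3 The sample size threshold

Take $\rho=1$ and $m$ of the same order as $n$. By theorem 2, $\hat N_{comb}$ is consistent whenever
$$n\gg\min\big(\sqrt{KN},\,N^{2/3}\big).$$
For independent lists, $n\gg\sqrt N$ is enough. The additional requirement cannot be avoided.

**Theorem 4.** *Suppose $\sqrt N\ll n\ll\min(\sqrt{KN},N^{2/3})$, with $N$ a multiple of 4. There are two models, with populations $N$ and $2N$ and the same degree distribution, such that:*

*(a) both satisfy (A1)–(A3) with $\rho=1$, at most $K$ rounds and size bounds of order $n$, and w.h.p. $S_1=S_2=n$;*

*(b) the total variation distance between the laws of the data tends to zero, even if the order of recruitment is included in the data.*

*Hence no estimator is consistent in both models.*

*Proof.* See appendix.

## 3 Evaluation on model networks

We now compute $\kappa$ in a branching model, with $\rho=1$ and convergent $p_d$. The contagion is process $i=1$ and the survey is process $i=2$. They are independent given the network.

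In process $i$, each individual $v$ is independently a seed with probability $u_id_v$. Each individual also independently selects a random subset of its half-edges, to be followed if it is reached. The law of this subset depends only on the degree $d$, and contains any given half-edge with probability $\tau_i(d)$. Both processes stop after $G$ generations.

Let $D$ have distribution $(q_d)$, and put
$$r_i(d)=(d-1)\tau_i(d),\qquad \mu_i=\mathbb E\,r_i(D),\qquad \gamma=\mathbb E[(D-1)\tau_1(D)\tau_2(D)].$$

**Theorem 5.** *Suppose $\mu_1,\mu_2>1$, $u_1,u_2\to0$ and $Nu_1u_2\to\infty$. For fixed $G\ge1$, the fraction of degree-$d$ individuals caught in each stage is asymptotically proportional to $d$. Nevertheless,*
$$\frac{\hat N_{adj}}N\xrightarrow{P}\frac1{1+\kappa_G/z},\qquad \frac{\hat N_{naive}}N\xrightarrow{P}\frac1{1+\sigma^2+\kappa_G/z},$$
*for constants $\kappa_G$ that satisfy*
$$\lim_{G\to\infty}\kappa_G=\kappa=\frac{\mathrm{Cov}(r_1(D),r_2(D))}{\mu_1\mu_2-\gamma}.$$

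*Proof.* See appendix.

When $\tau_1$ and $\tau_2$ are constant, $\kappa=\mathrm{Var}(D)/(\nu^2-\nu)$, where $\nu=\mathbb ED-1$. Take degrees $3$ and $\Delta$, with $q_\Delta=1/\Delta$. As $\Delta$ grows, $z\to3$ and $\kappa\sim\Delta/6$. The limit of $\hat N_{adj}/N$ can therefore be arbitrarily close to zero.

Table 1 gives a less extreme example. Limiting the coupons reduces the bias considerably, because it makes $r_2$ nearly constant.

| Contagion | Survey | $\kappa$ | $\hat N_{naive}/N$ | $\hat N_{adj}/N$ | $\hat N_{comb}/N$ |
|---|---|---|---|---|---|
| constant $\tau_1$ | constant $\tau_2$ | 4.05 | 0.33 | 0.45 | 1 |
| constant $\tau_1$ | three coupons | 0.29 | 0.52 | 0.92 | 1 |
| three coupons | three coupons | 0.03 | 0.55 | 0.99 | 1 |

*Table 1: Limits from theorem 5 when 99% of individuals have degree 3 and 1% have degree 33. "Three coupons" means $\tau(d)=3/d$.*

## 4 Discussion

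We have shown that a disease registry can serve as a capture stage although it shares its network with the survey. Degree heterogeneity, usually the obstacle in capture-recapture, is what makes this possible. The correction keeps the privacy advantage stressed in [4], since the registry need only release its length.

There is a price. The estimators rely on differences between degree classes, so they will be noisy when the degrees are nearly equal. They also give up the indifference of $\hat N_{adj}$ to the first stage. For a list such as an age group, (A3) fails and $\hat N_{adj}$ remains the appropriate choice.

The model has limits as well. Degrees are bounded and correctly reported, and the network has no community structure. Recruitment does not depend on infection, and the success of a contact does not depend on its recipient. Theorem 4 concerns the usual multiplier data, and makes no claim about estimators that also use the recruitment tree. We have not evaluated the estimators on field data.

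## 5 Appendix

Throughout, $C$ denotes constants depending only on $\epsilon$ and $\Delta$, and $\langle M\rangle$ is the sum of the conditional variances of the increments of a martingale $M$.

**Lemma 1.** *Let $M$ be the final value of a martingale that starts at 0 and has increments of absolute value at most 2. Let $W$ be a random variable with $|M|\le W$ and $\langle M\rangle\le W$. Then for every event $\mathcal E$,*
$$\mathbb E[|M|;\mathcal E]\le3\sqrt{\mathbb E[W;\mathcal E]}.$$

*Proof.* Let $w=\mathbb E[W;\mathcal E]$. If $w\le4$, use $|M|\le W$. Otherwise put $\theta=w^{-1/2}<1/2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, both processes $\exp(\pm\theta M-\theta^2\langle M\rangle)$ are supermartingales. Moreover
$$\theta|M|\le\theta^2W+\exp(\theta|M|-\theta^2\langle M\rangle).$$
Hence $\mathbb E[|M|;\mathcal E]\le\theta w+2/\theta=3\sqrt w$. ∎

Fix a degree $d$ and let $e(v)=\mathbb I\{d_v=d\}$. For $U\subseteq V$, put $\mathrm{vol}(U)=\sum_{v\in U}d_v$ and $\pi(U)=\sum_{v\in U}d_ve(v)/\mathrm{vol}(U)$. For any set $X$,
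$$\pi(U\setminus X)-\pi(U)=-\frac{\sum_{v\in U\cap X}d_v\,(e(v)-\pi(U))}{\mathrm{vol}(U\setminus X)}. \tag{3}$$
This is at most $C|X|/N$ in absolute value when $|U\setminus X|\ge\epsilon N$. Write
$$U_j=V\setminus A_j,\qquad \pi_j=\pi(U_j),\qquad Z_j=\sum_{v\in R\cap U_j}(e(v)-\pi_j).$$

**Lemma 2.** *Under (A1) and (A2),*
$$Z_0=O_P(\sqrt n+n^2/N),\qquad Z_0-Z_K=O_P\big(\sqrt{K_*\lambda}+\lambda n/N\big).$$

*Proof.* Let $\mathcal H_{j,t}$ be generated by all the private randomness, the first $j$ rounds of the contagion and the first $t$ steps of the survey. Call a half-edge *free* if neither of these histories reveals it. Given the private randomness, a pair of histories occurs exactly when the matching contains the pairs that they reveal. So, given $\mathcal H_{j,t}$, the free half-edges are uniformly matched.

Let $h_t$ be the half-edge followed at step $t$, $v_t$ the individual reached, and $T_t$ the set of participants just before that step. There are at most $\Delta n$ steps. For large $N$ the set $U_j\setminus T_t$ has at least $\epsilon N$ members, and all their half-edges are free before step $t$. If $h_t$ is not free, its partner belongs to $A_j$. We therefore have:

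**(F)** Given $\mathcal H_{j,t-1}$ and the event that step $t$ recruits a member of $U_j$, the recruit is drawn from $U_j\setminus T_t$ with probability proportional to degree.

*Step 1: the bound involving $N/m$.* By (F), $Z_j$ is the sum of a martingale with variance at most $n$ and the drift
$$D_j=\sum_{t:\ \text{step }t\text{ recruits from }U_j}\big(\pi(U_j\setminus T_t)-\pi_j\big).$$
By (3), $|D_0|\le Cn^2/N$, which proves the first claim.

Now compare $D_0$ with $D_K$. Steps that recruit a case contribute at most $C|A\cap T|\,n/N$ to the difference. For any other recruiting step, apply (3) with $X=T_t$ and with $U=V$ and $U=U_K$. The two numerators are at most $Cn$. They differ by at most $C(|A\cap T|+\lambda)$, because $|\pi_K-\pi_0|\le Cm/N$. The two denominators are at least $\epsilon N$ and differ by at most $Cm$. Summing over the steps gives $|D_0-D_K|\le C(|A\cap T|+\lambda)n/N$. Hence
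$$Z_0-Z_K=O_P(\sqrt n+\lambda n/N).$$
Since $n=\lambda N/m$, this is the second claim with $N/m$ in place of $K_*$.

*Step 2: a single round.* The idea is to examine each generation of cases before it has transmitted. Fix $j$ and put
$$b=|B_j|,\qquad W_j=|B_j\cap T|+nb/N .$$
Define $\phi(v)=e(v)-\pi_{j-1}$ on $B_j$, $\phi(v)=\pi_j-\pi_{j-1}$ on $U_j$, and $\phi(v)=0$ on $A_{j-1}$. Then $|\phi|\le1$ everywhere, and $|\phi|\le Cb/N$ on $U_j$ by (3). Directly from the definitions,
$$Z_{j-1}-Z_j=\sum_{v\in R}\phi(v),\qquad \sum_{v\in V}d_v\phi(v)=0. \tag{4}$$
We split the first sum according to the half-edge $h_t$ by which the recruit was reached.

(i) *$h_t\in Q_j$.* Let $I_t$ indicate that $h_t\in Q_j$ and that step $t$ recruits a member of $U_{j-1}$. Such a recruit lies in $B_j$, so $\sum_tI_t\le W_j$. The set $Q_j$ is $\mathcal H_{j-1,0}$-measurable. Applying (F) with $j-1$, we see that
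$$M=\sum_tI_t\,\big(e(v_t)-\pi(U_{j-1}\setminus T_t)\big)$$
is a martingale for the filtration $\mathcal H_{j-1,t}\vee\sigma(I_{t+1})$. Both $|M|$ and $\langle M\rangle$ are at most $W_j$. By (3), the contribution of these steps to (4) differs from $M$ by at most $CW_jn/N$.

(ii) *$h_t$ is not revealed in the first $j$ rounds.* Let $X_t=\phi(v_t)$ if step $t$ is of this kind and recruits $v_t$, and let $X_t=0$ otherwise. For $v\in U_{j-1}$, let $k_v$ be the number of half-edges of $v$ that are matched with $Q_j$, and put $k_v=0$ elsewhere. Define $\Gamma=\sum_vk_v\phi(v)$.

Given $\mathcal H_{j,t-1}$, in a step of this kind the partner of $h_t$ is uniform among $H_t\ge\epsilon N$ free half-edges. Each $v\in U_{j-1}\setminus T_t$ owns $d_v-k_v$ of them. By the second identity in (4),
$$\mathbb E[X_t\mid\mathcal H_{j,t-1}]=\frac1{H_t}\sum_{v\notin T_t}(d_v-k_v)\phi(v)=-\frac1{H_t}\Big(\Gamma+\sum_{v\in T_t}(d_v-k_v)\phi(v)\Big).$$
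This is at most $C(|\Gamma|+W_j)/N$ in absolute value. The conditional means of $|X_t|$ and $X_t^2$ are at most $Cb/N$, and $\sum_t|X_t|\le CW_j$. The martingale
$$M'=\sum_t\big(X_t-\mathbb E[X_t\mid\mathcal H_{j,t-1}]\big)$$
therefore has $|M'|\le CW_j$ and $\langle M'\rangle\le CW_j$. The contribution of these steps differs from $M'$ by at most $C(|\Gamma|+W_j)n/N$.

(iii) *Any other $h_t$.* Either $h_t$ was revealed before round $j$, or its partner is in $Q_j$. In both cases $v_t\in A_{j-1}$, and the contribution is zero.

It remains to bound $\Gamma$. Let $k=\sum_vk_v$, so that $k\le\Delta b$. Given $\mathcal H_{j-1,0}$ and $k$, the half-edges of $U_{j-1}$ matched with $Q_j$ form a uniform $k$-subset of all half-edges of $U_{j-1}$. Now $\Gamma$ is the sum over this subset of $e-\pi_{j-1}$, a function that averages to zero over all those half-edges. Hence $\mathbb E[\Gamma^2\mid k]\le k$. By the Cauchy-Schwarz inequality, for any event $\mathcal E$,
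$$\mathbb E[|\Gamma|;\mathcal E]\le\big(\mathbb E[\Gamma^2/k;\,k>0]\ \mathbb E[k;\mathcal E]\big)^{1/2}\le\big(\Delta\,\mathbb E[b;\mathcal E]\big)^{1/2}.$$

Put $Y_j=|M|+|M'|+C|\Gamma|n/N$. Using lemma 1 and $n/N\le\sqrt{n/N}$, we have shown that
$$|Z_{j-1}-Z_j|\le Y_j+CW_j\frac nN,\qquad \mathbb E[Y_j;\mathcal E]\le C\sqrt{\mathbb E[W_j;\mathcal E]}\quad\text{for every }\mathcal E. \tag{5}$$

*Step 3: summing over rounds.* We have $\sum_jW_j\le|A\cap T|+\lambda=O_P(\lambda)$. Taking $\mathcal E$ to be the sure event in (5) gives $\sum_jY_j=O_P(\sum_j\sqrt{w_j})$. Taking instead $\mathcal E=\{\sum_jW_j\le L\lambda\}$ gives
$$\mathbb E\Big[\sum_jY_j;\mathcal E\Big]\le C\sqrt{KL\lambda},$$
by the Cauchy-Schwarz inequality. By (A2), this event has probability arbitrarily close to one when the constant $L$ is large. So $\sum_jY_j=O_P(\sqrt{K\lambda})$. These two bounds and step 1 prove the lemma. ∎

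**Proof of theorem 1.** Since $Z_0=n_d-S_2q_d$ and w.h.p. $S_2\ge\epsilon n$, lemma 2 gives
$$n_d=S_2q_d\,(1+O_P(\delta)). \tag{6}$$
Let $i_d$ be the number of infected recruits of degree $d$, and put $\bar f=\sum_{d'}q_{d'}f_{d'}$. Since $\pi_K=q_d(1-f_d)/(1-\bar f)$, we have $Z_K=n_d-i_d-S_2q_d\,c(1-f_d)$. Thus
$$i_d=S_2q_d\,[1-c(1-f_d)]+(Z_0-Z_K),$$
and the last term is $O_P(\lambda\delta)$ by lemma 2.

By (A1), $1-\bar f\ge2\epsilon/\Delta$ and $f_d\le Cm/N$. Together with (A2), this gives
$$c=1+O_P(m/N),\qquad \epsilon\le c\le C\quad\text{w.h.p.} \tag{7}$$
The expression in square brackets is therefore $O_P(m/N)$. Given $i_d$, the number $n_dg_d$ is binomial with parameters $i_d$ and $\rho$, so it equals $\rho i_d+O_P(\sqrt{\rho\lambda})$. Dividing by $n_d$, and using (6) and $\lambda/n=m/N$, completes the proof. ∎

The next lemma is the familiar $x^d$ law for network epidemics [15]. We prove it with the exponential clock representation of successive sampling [17].

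**Lemma 3.** *Under (A1) and (A3), with $m\to\infty$, there is a random $x$ such that*
$$f_d=1-x^d+O_P\big((\sqrt m+s)/N\big)\quad\text{for all }d.$$
*W.h.p., $x\ge\epsilon$ and $1-x$ is of exact order $m/N$.*

*Proof.* Follow the half-edges of each round one at a time. The contagion has revealed no half-edge of an uninfected individual. So each new case other than an index case is drawn from the uninfected with probability proportional to degree. We may therefore give the non-index individuals independent exponential clocks of rates $d_v$, in such a way that the non-index cases are those whose clocks ring by some random time $\tau$.

Define $\tau_0$ by $1-e^{-\tau_0}=m/((1-\epsilon)N)$. Then $e^{-\tau_0}\ge\epsilon$ and $\tau_0\le Cm/N$. By Chebyshev's inequality, w.h.p. more than $m$ clocks ring by time $\tau_0$, and so $\tau\le\tau_0$.

The number of rate-$d$ clocks that have not rung by time $t$, multiplied by $e^{dt}$, is a martingale with variance $O(m)$ at time $\tau_0$. Doob's maximal inequality gives the first claim with $x=e^{-\tau}$. The lower bound on $1-x$ follows from $|A|\ge\epsilon m$. ∎

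Put $\eta=\delta+s/m$ and $u=\rho m/N$. Theorem 1, lemma 3 and binomial reporting give
$$g_d=\rho(1-cx^d)+O_P(\eta u),\qquad \frac{S_1}N=\rho(1-x)\sum_dp_d\psi_x(d)\,\big(1+O_P(\eta)\big). \tag{8}$$
By (6), each of $\hat p_d$, $\hat z$ and $\hat\sigma^2$ is within $O_P(\delta)$ of its population value. Note that $\sigma^2$ is bounded away from zero.

**Proof of theorem 2.** Let $\eta'=\eta+m/N$. We have $\psi_x(d)=d+O_P(m/N)$. By (7) and (8),
$$g_d=\rho(1-c)+\rho(1-x)d+O_P(\eta'u),\qquad S_1=N\rho(1-x)z\,(1+O_P(\eta')).$$
Now $\sum_d(\hat q_d-\hat p_d)=0$ and $\sum_d(\hat q_d-\hat p_d)d=\hat z\hat\sigma^2$. Hence
$$S_1\Big(\frac1{\hat N_{naive}}-\frac1{\hat N_{adj}}\Big)=\sum_d(\hat q_d-\hat p_d)g_d=\rho(1-x)\hat z\hat\sigma^2\,(1+O_P(\eta')).$$
Substituting in (1) gives the result. ∎

**Proof of theorem 3.** We have $\rho(1-cx^d)=\alpha+\beta\psi_x(d)$, where $\alpha=\rho(1-c)$ and $\beta=\rho c(1-x)$. By (7) and lemma 3, $\alpha=O_P(u)$ and $\beta$ is w.h.p. of exact order $u$. Also
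$$\beta+\alpha(1-x)=\rho(1-x).$$

Consider any triple $(\alpha',\beta',x')$ whose sum of squares is no larger than that of $(\alpha,\beta,x)$. Every $n_d$ is of order $n$. So by (8), the two curves differ by $O_P(\eta u)$ at every $d\in\mathcal D$, uniformly over such triples.

Choose $d_1<d_2<d_3$ in $\mathcal D$, and put $P_i(y)=\sum_{k=d_i}^{d_{i+1}-1}y^k$ for $i=1,2$. Differencing the curves gives
$$\beta'P_i(x')=\beta P_i(x)\,(1+O_P(\eta)).$$
In particular, w.h.p. $x'>0$. The derivative of $\log(P_2(y)/P_1(y))$ with respect to $\log y$ is a weighted mean of exponents $k\ge d_2$, minus a weighted mean of exponents $k\le d_2-1$. It is therefore at least 1.

It follows in turn that
$$x'=x(1+O_P(\eta)),\qquad \beta'=\beta(1+O_P(\eta)),\qquad \alpha'=\alpha+O_P(\eta u).$$
The triples under consideration thus form a compact set w.h.p., so a minimiser exists and satisfies these estimates. The denominator of (2) then equals $\rho(1-x)\sum_dp_d\psi_x(d)\,(1+O_P(\eta))$. Comparison with (8) finishes the proof. ∎

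**Proof of theorem 4.** The hypothesis lets us choose integers $k$ with
$$\max(\sqrt n,\,n/K)\ll k\ll N/n .$$
Then $n^2/N\ll\sqrt n\ll k\ll n$, and $K\to\infty$.

Take $p_2=3/4$ and $p_6=1/4$, so that $z=3$. Divide the half-edges of each individual into two equal *circles*. Half of all half-edges lie in circles of size 1, and half in circles of size 3.

*The circle process.* Start with $k$ prescribed individuals of degree 2. Declare one circle of each to be entered, and put its half-edge in a queue. At each step, remove and follow the first half-edge in the queue. If its partner lies in a circle not yet entered, enter that circle and append its other half-edges to the queue. Otherwise the partner is itself in the queue, and is deleted. We allow at most $2n$ steps.

Each step changes the queue length by $+1$ or by $-1$, each with conditional probability $\frac12+O(n/N)$, and otherwise by $-2$. It fails to reach a new individual with probability $O(n/N)$. By Doob's inequality, the queue length stays within $O_P(\sqrt n+n^2/N)$ of $k$. So w.h.p. the length stays between $k/2$ and $2k$, and at most $k$ steps fail to reach a new individual.

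*The two models.* In both models the survey is a circle process, stopped at $n$ recruits.

In model I the population is $N$. The contagion is a circle process started from $k$ other individuals and stopped at $n$ cases. In each round it follows the whole current queue, or only the first $n-|A_{j-1}|$ half-edges if that number is smaller. W.h.p. there are at most $8n/k$ rounds of the first kind, since each takes at least $k/4$ steps. The first round of the second kind completes the $n$ cases, except with probability $O(kn/N)\to0$. So w.h.p. at most $K$ rounds are needed, and we stop after $K$ rounds in any case.

In model II the population is $2N$. The contagion consists of $n$ cases imported in one round, with probability proportional to degree.

*The degrees.* In both models each recruit has degree 6 with conditional probability $\frac12+O(n/N)$. The Kullback-Leibler divergence of the sequence of degrees from a sequence of fair coin tosses is therefore $O(n^3/N^2)\to0$. By Pinsker's inequality, the total variation distance also tends to zero.

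*The listings in model I.* Condition on the survey. W.h.p. its final queue has length at most $2k$, and at most $k$ recruits have had both circles entered. It has also reached no index case, except with probability $O(nk/N)$.

Call a half-edge *outside* if the survey did not enter its circle, and let $a_v$ be the number of outside half-edges of $v$. While the contagion has revealed only outside half-edges, its next step can reach a circle entered by the survey only through the survey's final queue. This has probability $O(k/N)$ per step, so w.h.p. it never happens. Until it does, each new case is drawn from the uninfected with probability proportional to $a_v$.

The non-index cases can thus be coupled, w.h.p., with the first $n-k$ rings of independent exponential clocks of rates $a_v$. These rates sum to $3N-O(n)$. For $t=O(n/N)$, the number of rings by time $t$ has mean $3Nt+O(n^2/N)$ and variance $O(n)$. Hence the last case occurs at time $n/(3N)+O_P(k/N)$.

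For fixed $L$, the expected number of recruits whose clocks ring within $Lk/N$ of time $n/(3N)$ is $O(Lnk/N)\to0$. So w.h.p. the listed recruits are exactly those whose clocks ring by time $n/(3N)$.

All but at most $k$ recruits have $a_v=d_v/2$. Giving the exceptional recruits this rate too changes the outcome with probability $O(kn/N)\to0$. Up to a vanishing total variation error, recruits are therefore listed independently with probabilities
$$1-\exp\Big(-\frac{nd_v}{6N}\Big).$$

*The listings in model II.* Here the clocks have rates $d_v$, which sum to $6N$. The last case occurs at time $n/(6N)+O_P(k/N)$, and the same argument gives the same independent listings. This proves (b).

In both models the number of listed recruits is $O_P(n^2/N)$, and w.h.p. no survey seed is infected. Since also $k\ll n$, part (a) follows. ∎

**Proof of theorem 5.** Condition on the network and on the selected subsets. Let $y_i(v)$ be the total degree of the individuals other than $v$ from which process $i$ can reach $v$ in at most $G$ steps. These quantities are bounded. The events $v\in A$ and $v\in R$ are conditionally independent, with probabilities
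$$u_1(d_v+y_1(v))+O(u_1^2)\qquad\text{and}\qquad u_2y_2(v)+O(u_2^2).$$
Events concerning individuals more than $2G$ apart are independent. The numbers of cases, recruits and infected recruits of each degree therefore have conditional variances bounded by a constant times their conditional means.

The configuration model converges locally in probability to the branching tree in which non-root individuals have independent degrees distributed as $D$ [11, Theorem 4.1]. Averages of bounded local functions over the individuals of degree $d$ thus converge in probability to their expectations at a root of degree $d$. This remains true with the independent subsets as marks.

At such a root, $(y_1(v),y_2(v))$ is a sum of $d$ independent copies of a pair $(Y_{1,G},Y_{2,G})$, defined by
$$Y_{i,0}=0,\qquad Y_{i,G+1}=J_i\Big(D+\sum_{l=1}^{D-1}Y^{(l)}_{i,G}\Big).$$
Here the pairs $(Y^{(l)}_{1,G},Y^{(l)}_{2,G})$ are independent copies, and given $D$ the $J_i$ are independent Bernoulli variables with means $\tau_i(D)$.

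Write $\bar y_i=\mathbb EY_{i,G}$ and $\theta_G=\mathbb E[Y_{1,G}Y_{2,G}]/(\bar y_1\bar y_2)$. At the root,
$$\mathbb E[d+y_1(v)]=d(1+\bar y_1),\qquad \mathbb E\,y_2(v)=d\bar y_2,$$
$$\mathbb E[(d+y_1(v))\,y_2(v)]=d\bar y_2(1+\bar y_1)(d+\kappa_G),\qquad \kappa_G=\frac{(\theta_G-1)\bar y_1}{1+\bar y_1}>-1 .$$
Since $Nu_1u_2\to\infty$, Chebyshev's inequality shows that each count is asymptotic in probability to its conditional mean. Both stages are thus proportional to degree, while
$$g_d\sim u_1(1+\bar y_1)(d+\kappa_G),\qquad S_1\sim Nu_1(1+\bar y_1)z .$$
This gives the two limits.

Finally, one step of the recursion replaces $\bar y_i$ by $\mathbb E[D\tau_i(D)]+\mu_i\bar y_i$, so $\bar y_i\to\infty$ as $G\to\infty$. Expanding $\mathbb E[Y_{1,G+1}Y_{2,G+1}]$ gives
$$\theta_{G+1}=\frac{\mathbb E[(D-1)(D-2)\tau_1(D)\tau_2(D)]+\gamma\theta_G+o(1)}{\mu_1\mu_2+o(1)} .$$
The expectation in the numerator equals $\mathbb E[r_1(D)r_2(D)]-\gamma$. Since $\gamma\le\mu_1<\mu_1\mu_2$, the sequence $\theta_G$ converges to
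$$\frac{\mathbb E[r_1(D)r_2(D)]-\gamma}{\mu_1\mu_2-\gamma}=1+\kappa .$$
Hence $\kappa_G\to\kappa$. ∎

The critical branching used to prove theorem 4 is the mechanism behind the $N^{2/3}$ scale of critical random graphs and epidemics [5, 7].
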